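\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\aL}{\alpha_{\rm L}}
\newcommand{\aF}{\alpha_{\rm F}}
\newcommand{\aR}{\alpha_{\rm R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Spectrum of Attention and Kernel Matrices on the Sphere at Exponential Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dense associative memory with $N$ neurons can hold $P=\exp(\alpha N)$ patterns, and its retrieval rule evaluates one row of an attention matrix. Here we study the eigenvalue distribution of the whole matrix, for independent patterns uniform on the sphere. We first consider an arbitrary kernel of the overlap, scaled so that the mean square eigenvalue stays bounded, with no relation imposed between $N\to\infty$ and $P\to\infty$. We prove that every limit law is the free convolution of a sparse-matrix law fixed by the values of the kernel, a Marchenko--Pastur-type law fixed by its eigenvalues, and a semicircle. For the exponential kernel of attention this gives three phases with explicit boundaries: a L\'evy-matrix law, whose index is the Parisi parameter of a Random Energy Model; a semicircle; and, along subsequences, a free semistable law. The semicircle phase is exactly the gap between the Gilbert--Varshamov and Kabatiansky--Levenshtein rates. We also treat the softmax normalization in specified parts of the phase diagram, and obtain the high-dimensional learning curve of noisy Gaussian process regression on the sphere for any growth of the sample size.
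\end{abstract}

\maketitle

\section{Introduction}

The capacity of Hopfield's associative memory \cite{Hopfield} is linear in the number $N$ of neurons. It becomes polynomial with multi-spin interactions \cite{Krotov} and exponential with exponential ones \cite{Demircigil,Ramsauer}. In the model of Ref.~\cite{Ramsauer}, a retrieval step coincides with the attention operation of Transformers \cite{Vaswani}. Lucibello and M\'ezard \cite{LM} analyzed this model with $P=e^{\alpha N}$ random patterns. They recognized the noise acting on one query as a Random Energy Model (REM), deduced the retrieval threshold $\alpha_1(\lambda)$, and raised the question of what the exponential regime implies for Transformers.

In self-attention all patterns act as queries at once. Let $\bxi^1,\dots,\bxi^P$ be independent and uniform on the sphere of radius $\sqrt N$ in $\R^N$. The attention matrix is the row normalization of
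\begin{equation}
K_{\mu\nu}=e^{\lambda\,\bxi^\mu\cdot\bxi^\nu}.
\label{eq:K}
\end{equation}
Each row of $K$ is a REM. The spectrum, which tells how strongly a layer damps each mode of its input, depends on the correlations between rows. These are severe: about $e^{2\alpha N}$ entries are functions of only $Ne^{\alpha N}$ coordinates.

The matrix $K$ is a Euclidean random matrix \cite{MPZ}, or kernel matrix. The physics literature treats such matrices by density expansions and self-consistent approximations \cite{MPZ,SG}. Limit theorems are available in fixed dimension \cite{KG,Bordenave}, for $P\propto N$ \cite{ElKaroui,CS,FM}, and for $P$ polynomial in $N$ \cite{LY,Mis,DLMY}. In the last two regimes the limit is the free convolution of a semicircle and a single Marchenko--Pastur law. Cao and Zhu \cite{CZ} treat sparse threshold kernels, under assumptions that require $N\gg\log P$. Spectra of attention matrices have been computed for a number of tokens comparable to the dimension \cite{NNT,HCK}. To our knowledge, no limiting spectral law for \eqref{eq:K} was known at exponential load.

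We solve the spherical problem for general kernels and with no constraint between $P$ and $N$. The general law comes first. We then specialize it to positive kernels, to the kernel \eqref{eq:K}, and to its softmax normalization. The proofs are in the Appendices. We write $X\Rightarrow\rho$ when the empirical eigenvalue distribution of $X$ converges weakly, in probability, to $\rho$.

\section{Spectrum of a generic kernel}

Put $x_\mu=\bxi^\mu/\sqrt N$. The overlap $t=x_1\cdot x_2$ has density
\begin{equation}
p_N(t)=C_N(1-t^2)^{(N-3)/2},\quad C_N\sim\sqrt{N/2\pi}.
\end{equation}
A kernel is a real function $k\in L^2(p_N)$, which may depend on $N$ in any way. Let $W[k]$ be the $P\times P$ matrix with zero diagonal and off-diagonal entries $k(x_\mu\cdot x_\nu)$.

Let $\omega$ be the uniform measure of total mass $P$ on the unit sphere. The integral operator with kernel $k(x\cdot x')$ on $L^2(\omega)$ acts as a scalar $\theta_\ell=\theta_\ell(k)$ on the $D_\ell$-dimensional space of spherical harmonics of degree $\ell$. With $\gamma_\ell=D_\ell/P$,
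\begin{equation}
k=\sum_{\ell\ge0}\gamma_\ell\theta_\ell Q_\ell,\qquad
P\,\E\,k(t)^2=\sum_{\ell\ge0}\gamma_\ell\theta_\ell^2 .
\label{eq:parseval}
\end{equation}
Here $Q_\ell$ is the Gegenbauer polynomial, with $|Q_\ell|\le Q_\ell(1)=1$. Up to a factor $1-1/P$, the second expression is the mean square eigenvalue of $W[k]$. It can be distributed either over the values of $k$ or over its eigenvalues, which gives two measures of equal mass:
\begin{equation}
\sV_k=P\,\E\big[k(t)^2\delta_{k(t)}\big],\qquad
\sE_k=\sum_\ell\gamma_\ell\theta_\ell^2\,\delta_{\theta_\ell}.
\end{equation}

Two known families of laws enter the result. For a finite measure $\Pi$ on $\R\setminus\{0\}$, let $\cL[\Pi]$ be the limiting spectrum of a sparse symmetric matrix whose entries are \emph{independent}, with law $\Pi/P$ away from zero \cite{KSV}. For a L\'evy measure $\Pi$, let $\cL[\Pi]=\lim_{M\to\infty}\cL[\Pi_M]$, where $\Pi_M$ is the restriction to $1/M<|w|\le M$; see Ref.~\cite{Jung}. For a finite measure $\sE$ on $\R$, let $\cF[\sE]$ be the freely infinitely divisible law with $R$-transform
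\begin{equation}
R(z)=\int\frac{z}{1-\theta z}\,\sE(d\theta).
\label{eq:R}
\end{equation}
Then $\cS_v=\cF[v\delta_0]$ is the semicircle of variance $v$, and an atom at $\theta\ne0$ gives a centered Marchenko--Pastur law. Free convolution is denoted by $\boxplus$.

\begin{theorem}\label{thm:main}
Let $N\to\infty$ and $P\to\infty$ at arbitrary relative speeds. Suppose that $\sV_k$ and $\sE_k$ converge weakly on $[-\infty,\infty]$ to measures $\sV$ and $\sE$, of common mass $\Sigma<\infty$. Then
\begin{equation}
v:=\sV(\{0\})+\sE(\{0\})-\Sigma\ \ge\ 0,
\label{eq:v}
\end{equation}
and, with $\Pi(dw)=w^{-2}\sV(dw)$ on $\R\setminus\{0\}$,
\begin{equation}
W[k]\ \Rightarrow\ \cL[\Pi]\boxplus\cS_v\boxplus\cF\big[\sE|_{\R\setminus\{0\}}\big].
\label{eq:main}
\end{equation}
\end{theorem}

Whenever $P\,\E k^2$ is bounded, the hypothesis holds along subsequences by compactness. Thus \eqref{eq:main} describes every possible limit in this scaling. Entries of order one behave as if they were independent. Operator eigenvalues of order one behave as if their eigenfunctions were Gaussian. Mass at $\pm\infty$ affects only $o(P)$ eigenvalues, and the remaining variance forms a semicircle.

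Inequality \eqref{eq:v} is an uncertainty principle: no part of the variance is carried both by non-vanishing values and by non-vanishing eigenvalues. It is a consequence of high dimension. On the circle, the indicator of an arc of length $1/P$ has $\sV(\{0\})=\sE(\{0\})=0$ and violates it.

When $\Pi=0$, the resolvent $\cG(z)=\int\rho(dx)/(z-x)$ of the limit solves $z=1/\cG+R(\cG)$. This is the self-consistent equation proposed as an approximation in Ref.~\cite{SG}; see also Ref.~\cite{MPZ}. The choice $k=P^{-1/2}f(\sqrt N t)$ with $P\propto N^\ell$ gives back the spherical law of Refs.~\cite{CS,LY}. At the other extreme, the indicator of a cap of probability $c/P$ has $\Pi=c\,\delta_1$. A geometric graph of mean degree $c$ therefore has the Erd\H os--R\'enyi spectrum as soon as $N\to\infty$, which Ref.~\cite{CZ} proves for $N\gg\log P$.

\section{Positive kernels}

For a positive definite kernel with bounded diagonal, the sparse term is always absent. Let $\Gamma_{\mu\nu}=k(x_\mu\cdot x_\nu)$, diagonal included. Consider also a centered Gaussian field with covariance $k$, observed at $x_2,\dots,x_P$ with independent Gaussian noise of fixed variance $\eta>0$. Let $e_P$ be its posterior variance at $x_1$, that is, the Bayes prediction error.

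\begin{corollary}\label{cor:psd}
Let $N,P\to\infty$ at arbitrary relative speeds. Let $k$ be continuous with all $\theta_\ell\ge0$, and suppose that $\sum_\ell\gamma_\ell\theta_\ell\delta_{\theta_\ell}$, whose mass is $k(1)$, converges weakly on $[0,\infty]$ to a finite measure $\chi$. Then $\Gamma\Rightarrow\rho$, where $\rho$ has $R$-transform $\int_{[0,\infty)}\chi(d\theta)/(1-\theta z)$. Moreover, $e_P$ converges in probability to the unique solution $e\ge0$ of
\begin{equation}
e=\int_{[0,\infty)}\frac{\chi(d\theta)}{1+\theta/(\eta+e)}.
\label{eq:curve}
\end{equation}
\end{corollary}

Equation \eqref{eq:curve} is the learning curve that Sollich derived as an approximation \cite{Sollich}. Earlier rigorous results of this type assume polynomial sample sizes or concentration of the eigenfunctions \cite{Mis,MS}.

\section{Application to the attention kernel}

From now on $\lambda>0$ is fixed and $N^{-1}\log P\to\alpha\in(0,\infty)$. The $\theta_\ell$ are the eigenvalues of $k(t)=e^{\lambda Nt}$, and $W=K-e^{\lambda N}\,{\rm Id}$.

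The values of $k$ are governed by the REM. Its condensation line is \cite{LM}
\begin{equation}
\alpha_*(\lambda)=\tfrac12\log\frac{1+\sqrt{1+4\lambda^2}}{2},
\end{equation}
with inverse $\lambda_*(\alpha)=e^{2\alpha}\sqrt{1-e^{-2\alpha}}$. The stationary value of its Parisi parameter is $m=\lambda_*(\alpha)/\lambda$, which we use also when it exceeds one.

The eigenvalues of $k$ are governed by
\begin{align}
H(y)&=(1+y)\log(1+y)-y\log y,\nonumber\\
g(y)&=1+1/y,\\
q(y)&=\frac{\lambda}{y+\frac12+\sqrt{(y+\frac12)^2+\lambda^2}}.\nonumber
\end{align}
At degree $\ell\simeq yN$ there are about $e^{NH(y)}$ harmonics. Raising the degree by one multiplies their number by $g$ and their eigenvalue by $q$. Unless an argument is shown, $g$ and $q$ are evaluated at the solution $y$ of $H(y)=\alpha$. We put $a=\log g/\log(1/q)$.

As the load grows, $m$ increases and $a$ decreases. The conditions $m=1$, $m=2$, $a=2$, $a=1$ define four lines $\alpha_*<\aL<\aF<\aR$, where
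\begin{align}
\aL&=\alpha_*(2\lambda),\qquad
\aF=H\Big(\frac{e^{\aL}-1}{2}\Big),\nonumber\\
\aR&=H\Big(\frac{\sqrt{1+4\lambda}-1}{2}\Big).
\label{eq:lines}
\end{align}
At $\lambda=1$ the four values are $0.241$, $0.470$, $0.703$ and $1.076$, while $\alpha_1=0.623$.

\begin{theorem}\label{thm:phases}
(i) \emph{L\'evy phase, $\alpha<\aL$.} Let $b=e^{\lambda Nt_N}$, where $\Prob(t>t_N)=1/P$. Then $W/b\Rightarrow\cL[\Pi^{(m)}]$, with $\Pi^{(m)}(dw)=m\,w^{-m-1}dw$ on $(0,\infty)$.

(ii) \emph{Wigner phase, $\aL<\alpha<\aF$.} Let $b^2=P\,\E e^{2\lambda Nt}$. Then $W/b\Rightarrow\cS_1$.

(iii) \emph{Free phase, $\alpha>\aF$.} Let $L$ be the least degree with $D_L\ge P$, and pass to a subsequence on which $D_L/P\to\gamma\in[1,g]$. Let $b=\theta_L$ and $c=\sum_{\ell>L}\gamma_\ell\theta_\ell$. Then $(K-c\,{\rm Id})/b\Rightarrow\rho$, where $\rho$ has $R$-transform
\begin{equation}
R(z)=\gamma\sum_{j\in\mathbb Z}g^j\Big(\frac{q^j}{1-q^jz}-\epsilon_jq^j\Big)
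\label{eq:semi}
\end{equation}
with $\epsilon_j=\one_{j>0}$. If $\alpha<\aR$, the same holds for $W/b$ with $\epsilon_j\equiv1$. If $\alpha>\aR$, it holds for $K/b$ with $\epsilon_j\equiv0$.
\end{theorem}

The law in (i) is that of L\'evy matrices with independent entries of tail index $m$ \cite{CB,BG}. The law in (iii) is an infinite free convolution of Marchenko--Pastur laws. Its L\'evy measure $\gamma\sum_jg^j\delta_{q^j}$ has a discrete scale invariance and a tail of order $x^{-a}$, so the law is free semistable of index $a$. It depends on $\gamma$, and hence on $P$ beyond the exponential order. The independent and the free kinds of heavy-tailed spectra, usually studied as separate ensembles \cite{Burda}, thus occur in the same matrix at different loads.

The lines $\alpha_*$ and $\aL$ are visible in a single row. They are the thresholds of the law of large numbers and of the central limit theorem for the REM \cite{BKL,BM}. The lines $\aF$ and $\aR$ come from the correlations between rows.

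There is also a link with spherical codes. Define an acute angle $\vartheta$ by $\cos\vartheta/\sin^2\vartheta=2\lambda$. Then
\begin{equation}
\aL=-\log\sin\vartheta,\qquad
\aF=H\Big(\frac{1-\sin\vartheta}{2\sin\vartheta}\Big).
\end{equation}
These are the Gilbert--Varshamov lower bound and the Kabatiansky--Levenshtein linear programming upper bound \cite{KL} on the rate of codes with minimal angle $\vartheta$.

\section{Softmax normalization}

Let $S_\mu=\sum_\nu W_{\mu\nu}$ and $Z_\mu=e^{\lambda N}+S_\mu$, with expectations $\bar S$ and $\bar Z$. The attention matrices with and without the self-term are
\begin{equation}
A_{\mu\nu}=K_{\mu\nu}/Z_\mu,\qquad A^\circ_{\mu\nu}=W_{\mu\nu}/S_\mu .
\end{equation}
Both are similar to symmetric matrices. The rows of $A^\circ$ are the Gibbs measures of the noise REM of Ref.~\cite{LM}.

\begin{theorem}\label{thm:softmax}
With the scales and subsequences of Theorem~\ref{thm:phases}:

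(a) If $\alpha<\alpha_*$, then $A^\circ\Rightarrow\tilde\rho_m$, the limiting spectrum of the random walk on the complete graph with independent Pareto conductances of index $m$ (Theorem 1.4 of Ref.~\cite{BCC}).

(b) If $\alpha_*<\alpha<\aR$ and $\alpha\ne\aL,\aF$, then $\bar SA^\circ/b$ has the same limit as $W/b$.

(c) If $\alpha<\aR$, then $e^{-\lambda N}\bar ZA\Rightarrow\delta_1$. If $\alpha>\aR$, then $e^{-\lambda N}\bar ZA\Rightarrow\delta_0$, and $\bar ZA/b$ has the same limit as $K/b$.

(d) If $\max(\alpha_1,\aL)<\alpha<\aF$, then $(\bar ZA-e^{\lambda N}{\rm Id})/b\Rightarrow\cS_1$.
\end{theorem}

One always has $\alpha_1<\aR$ (Appendix~\ref{app:att}). Between these loads retrieval has failed, yet almost all eigenvalues of $A$ are still asymptotic to its typical diagonal entry. In this sense the rank of attention collapses only at $\aR$.

\section{Conclusions}

On a high-dimensional sphere, the limiting spectrum of a kernel matrix is determined by the distribution of the values of the kernel and that of its eigenvalues, whatever the number of points. For attention at exponential load, this adds to the retrieval diagram of Ref.~\cite{LM} a spectral diagram with three phases.

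Our results concern the global eigenvalue distribution and give no convergence rates. We have not determined the limit laws on the lines $\aL$ and $\aF$. Nor have we treated the deviation of $A$ from the identity for $\alpha<\alpha_1$, which is a graph Laplacian. Gaussian patterns are not covered, because their fluctuating norms break the homogeneity that the proof uses. Eigenvectors are a natural next question, since L\'evy matrices suggest that attention modes can localize at low load.

\onecolumngrid
\appendix

\section{Proof of the general law}

This Appendix proves Theorem~\ref{thm:main}. Section~\ref{app:tools} lists the standard tools. Section~\ref{app:loops} contains the only geometric input and derives the uncertainty principle from it. Sections~\ref{app:diag} and \ref{app:mom} compute the moments for truncated kernels, and Section~\ref{app:cut} removes the truncation. Expanding traces over graphs is classical: trees with multiple edges are known to govern sparse matrices \cite{KSV,Male}, and trees of cycles govern other nonlinear ensembles \cite{BP}. Bounding a diagram by two spanning trees is also a familiar device. The new point is that the same diagrams dominate for every kernel and every $P$.

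\subsection{Notation and standard tools}
\label{app:tools}

Put $\|k\|_p^p=P\,\E|k(t)|^p$, $\langle k,k'\rangle=P\,\E[k(t)k'(t)]$, and $|B|=P\,\Prob(t\in B)$. Let $\|k\|_\infty$ be the essential supremum. For eigenvalues put $\|\theta(k)\|_p^p=\sum_\ell\gamma_\ell|\theta_\ell(k)|^p$, so that $\|\theta(k)\|_2=\|k\|_2$. The convolution
\[
(k*k')(x\cdot x')=\int k(x\cdot x'')\,k'(x''\cdot x')\,\omega(dx'')
\]
has eigenvalues $\theta_\ell(k)\theta_\ell(k')$. From \eqref{eq:parseval} and Schur's test,
\begin{equation}
\|k\|_\infty\le\|\theta(k)\|_1,\qquad
\|\theta(k)\|_\infty\le\|k\|_1,\qquad
\|k*k'\|_p\le\|k\|_1\|k'\|_p .
\label{eq:young}
\end{equation}
The matrix $(Q_\ell(x_\mu\cdot x_\nu))_{\mu\nu}$, diagonal included, has rank at most $D_\ell$. We use three published facts.

(T1) The L\'evy distance between the spectral distributions of symmetric $P\times P$ matrices $X,Y$ is at most ${\rm rank}(X-Y)/P$, and at most $[P^{-1}\tr(X-Y)^2]^{1/3}$. The rank bound also holds for the Kolmogorov distance \cite{BS}. These bounds show that the limit defining $\cL[\Pi]$ exists. Resampling one pattern changes $W[k]$ by a matrix of rank at most two. By the Efron--Stein inequality, convergence of the mean spectral distribution of $W[k]$ therefore implies convergence in probability.

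(T2) The operation $\boxplus$ is jointly weakly continuous. The freely infinitely divisible laws are those with $R(z)=\kappa+\int\frac{z+\theta}{1-\theta z}\varsigma(d\theta)$ for ${\rm Im}\,z<0$, where $\kappa\in\R$ and $\varsigma$ is a finite measure. They depend continuously on $(\kappa,\varsigma)$ \cite{BV,BT}. All the $R$-transforms in this paper can be put in this form.

(T3) A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ parts is crossed by at least $2(r-1)$ edges \cite{NW}.

\subsection{Absence of short loops}
\label{app:loops}

\begin{lemma}\label{lem:tri}
Let $N,P\to\infty$, and let $B_1,B_2,B_3\subset[-1,1]$ be Borel sets with $|B_i|=O(1)$. Then
\[
P^2\,\Prob(x_1\cdot x_2\in B_1,\ x_1\cdot x_3\in B_2,\ x_2\cdot x_3\in B_3)\to0 .
\]
\end{lemma}

\begin{proof}
Define $r,\tau\in(0,1)$ by $r^{N-1}=1/P$ and $\tau^2=1-r^2$. Since $1-e^{-x}\ge\frac12\min(x,1)$, we have $N\tau^2\to\infty$. Hence
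\[
\Prob(|t|>\tau)\le\frac{2}{\tau}\int_\tau^1t\,p_N(t)\,dt=\frac{2C_N}{\tau(N-1)P}=o(1/P).
\]
The overlaps $t=x_1\cdot x_2$ and $t'=x_1\cdot x_3$ are independent. So it suffices to show that $u=x_2\cdot x_3$ satisfies $\Prob(u\in B_3\mid t,t')\to0$, uniformly in $|t|,|t'|\le\tau$.

We have $u=tt'+wU$, where $w=\sqrt{(1-t^2)(1-t'^2)}$ and $U$ is independent of $t,t'$ with density $p_{N-1}$. Note that $r^2\le w\le1-t^2t'^2$. Since $\E U^2=1/(N-1)$, the event $|U|>\tau/10$ has probability $o(1)$. On its complement,
\[
1-u^2\ge(1-t^2t'^2)(1-2\tau^2|U|-U^2)\ge r^2(1+\tau^2)(1-0.21\,\tau^2)\ge r^2(1+\tau^2/2).
\]
The conditional density of $u$ is at most $C_{N-1}/r^2$. On this range of $u$, its ratio to $p_N(u)$ is therefore at most
\[
\frac{C_{N-1}}{C_N}\,r^{-(N-1)}(1+\tau^2/2)^{-(N-3)/2}=o(P).
\]
The claim follows because $\int_{B_3}p_N=O(1/P)$.
\end{proof}

We call a sequence of kernels
\begin{itemize}
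\item \emph{regular} if $\|k\|_2$, $\|k\|_\infty$ and $\|\theta(k)\|_\infty$ are $O(1)$;
\item \emph{sparse} if $\|k\|_\infty$ and $|\{k\ne0\}|$ are $O(1)$;
\item \emph{diffuse} if it is regular and $\|k\|_4\to0$.
\end{itemize}
Sparse kernels are regular, by \eqref{eq:young}.

\begin{lemma}\label{lem:unc}
(a) If $s$ is sparse, then $\|\theta(s)\|_4\to0$.
(b) If $\|\theta(f)\|_1$ and $\|\theta(f)\|_2$ are $O(1)$, then $\|f\|_\infty=O(1)$ and $\|f\|_4\to0$.
(c) The convolution of two regular kernels is diffuse.
\end{lemma}

\begin{proof}
(a) Let $B=\{s\ne0\}$ and $F=\one_B*\one_B$. Then $\|\theta(s)\|_4^4=\|s*s\|_2^2\le\|s\|_\infty^4\|F\|_2^2$. Also $\|F\|_\infty\le|B|$ and $\|F\|_1=|B|^2$. For fixed $\delta>0$, the set $B'=\{F>\delta\}$ has $|B'|\le|B|^2/\delta$, so $\langle F,\one_{B'}\rangle\to0$ by Lemma~\ref{lem:tri}. Thus $\|F\|_2^2\le\delta|B|^2+o(1)$, and $\delta$ is arbitrary.

(b) Boundedness follows from \eqref{eq:young}. For fixed $\delta>0$, the kernel $s=f\one_{|f|>\delta}$ is sparse. By Parseval's identity, H\"older's inequality and (a),
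\[
\|s\|_2^2=\langle f,s\rangle\le\|\theta(f)\|_{4/3}\|\theta(s)\|_4\to0 .
\]
Hence $\|f\|_4^4\le\delta^2\|f\|_2^2+\|f\|_\infty^2\|s\|_2^2=O(\delta^2)+o(1)$.

(c) The eigenvalues $\theta_\ell(k)\theta_\ell(k')$ have bounded norms of orders $1$, $2$ and $\infty$. Apply (b).
\end{proof}

\subsection{Diagrams}
\label{app:diag}

A \emph{diagram} is a fixed connected multigraph $G$ without self-loops, with a regular kernel $k_e$ on each edge. Its value is
\[
\val(G)=\frac1P\int\prod_{e=ij}k_e(x_i\cdot x_j)\prod_i\omega(dx_i).
\]
By rotation invariance, this equals the same integral without the factor $1/P$ and with any one vertex held fixed. Consequently $\val$ is multiplicative over \emph{blocks}, the maximal connected subgraphs without a cut vertex. We need three elementary estimates.

(D1) A cycle of length $r\ge2$ has value $\sum_\ell\gamma_\ell\prod_e\theta_\ell(k_e)=O(1)$. If $r\ge3$ and one edge is sparse, the value tends to zero. This follows from Lemma~\ref{lem:unc}(a) and H\"older's inequality with exponents $4,4,2,\infty,\dots,\infty$.

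(D2) A \emph{bundle}, meaning two vertices joined by $r\ge2$ edges, has value $P\,\E\prod_ek_e(t)=O(1)$. If $r\ge3$ and one edge is diffuse, the value tends to zero, by the same H\"older inequality. It also tends to zero if $r=2$ with one edge diffuse and the other sparse, using exponents $4$ and $4/3$.

(D3) If $G$ has two edge-disjoint spanning trees, its value with every $k_e$ replaced by $|k_e|$ is $O(1)$. To see this, bound the other edges by their suprema and apply the Cauchy--Schwarz inequality to the two trees. The integral of $\prod k_e^2$ over a spanning tree, with one vertex fixed, is $\prod\|k_e\|_2^2$.

\begin{lemma}\label{lem:diag}
Let $G$ be a diagram with all degrees even, with no cut vertex and with at least three vertices. If $G$ is not a cycle, then $\val(G)\to0$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. Every edge cut of $G$ has even, nonzero size.

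\emph{Case 1: every cut has at least four edges.} For $\delta>0$,
\[
\prod_e|k_e|\le\prod_e|k_e|\one_{|k_e|>\delta}+\delta\sum_e\prod_{e'\ne e}|k_{e'}| .
\]
A partition into $r\ge2$ parts is crossed by at least $2r-1$ edges of $G-e$. By (T3) and (D3), the second term contributes at most $C\delta$, with $C$ independent of $\delta$.

For the first term, $G$ contains a cycle of length at least three. Extend it to a connected spanning subgraph $G_0$ with no other cycle. The contribution is at most a constant times the value of $G_0$ with the sparse kernels $\one_{|k_e|>\delta}$. Each edge off the cycle gives a bounded factor, and the cycle gives $o(1)$ by (D1). Letting $\delta\to0$ settles this case.

\emph{Case 2: some cut has two edges.} We integrate out a vertex set $Y$ that is attached to the rest by two edges, with kernels $k,k'$ and outer endpoints $i',j'$.

If there is a vertex of degree two, let $Y$ consist of that vertex. Then $i'\ne j'$, since $G$ has at least three vertices and no cut vertex. Integration produces an edge $i'j'$ with kernel $k*k'$, which is diffuse.

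Otherwise, let $Y$ be minimal under inclusion among the sets with exactly two boundary edges. Both $Y$ and its complement have at least two vertices. As there is no cut vertex, the inner endpoints $i,j$ are distinct, and so are $i',j'$. Every nonempty proper subset of $Y$ has at least four boundary edges. A partition of $Y$ into $r\ge2$ parts is therefore crossed by at least $(4r-2)/2$ edges inside $Y$. By (T3), the graph induced on $Y$ has two edge-disjoint spanning trees. Integrating its edges over $Y\setminus\{i,j\}$ gives a rotation invariant function $f(x_i\cdot x_j)$, and $\|f\|_1=O(1)$ by (D3). By \eqref{eq:young}, $k*f$ is regular. Integrating also over $i$ and $j$ produces an edge $i'j'$ with kernel $(k*f)*k'$, which is again diffuse.

In both situations we obtain a diagram $G'$ with the same value, fewer vertices and a diffuse edge. The remaining vertices keep their degrees, and at least one has degree four or more, so $G'$ is not a cycle. It has no cut vertex, because any path through $Y$ can use the new edge instead. If $G'$ has two vertices, it is a bundle of at least four edges and (D2) applies. Otherwise the induction hypothesis applies.
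\end{proof}

\subsection{Moments and freeness}
\label{app:mom}

\begin{lemma}\label{lem:free}
Let $s$ be sparse, with $P\,\E s^{2j}\to\int w^{2j}\,\Pi(dw)$ for all $j\ge1$, where $\Pi$ is finite with bounded support. Let $h$ be diffuse, with $\sE_h\to\sE$ weakly. Then $W[s+h]\Rightarrow\cL[\Pi]\boxplus\cF[\sE]$.
\end{lemma}

\begin{proof}
For $r\ge2$ we have $\sum_\ell\gamma_\ell\theta_\ell(h)^r\to\kappa_r:=\int\theta^{r-2}\sE(d\theta)$. Together with $\kappa_1=0$, these are the free cumulants of the compactly supported law $\cF[\sE]$, by \eqref{eq:R}.

Consider a word $\mathsf w=k_1\cdots k_n$ in the letters $s,h$. Grouping the terms of the trace according to which indices coincide,
\begin{equation}
\frac1P\,\E\tr W[k_1]\cdots W[k_n]=\sum_\pi\frac{P(P-1)\cdots(P-|\pi|+1)}{P^{|\pi|}}\,\val(G_\pi).
\label{eq:expand}
\end{equation}
Here $\pi$ runs over the partitions of the vertices of an $n$-cycle that identify no two neighbors, and $G_\pi$ is the quotient multigraph. It is an edge-disjoint union of cycles, so all degrees are even within each of its blocks.

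By Lemma~\ref{lem:diag}, (D1) and (D2), all blocks have bounded values, and only two types survive in the limit:
\begin{itemize}
\item bundles of $2j$ edges $s$, with weight $\int w^{2j}\,\Pi(dw)$;
\item cycles of $r\ge2$ edges $h$, with weight $\kappa_r$.
\end{itemize}
Thus \eqref{eq:expand} has a limit $\varphi(\mathsf w)$, equal to the sum of the products of these weights over the partitions having only such blocks. It is invariant under cyclic shifts of $\mathsf w$. We give the empty word the value one.

For $\mathsf w=s^n$, the sum runs over trees of bundles. This is the moment formula of the sparse matrix with independent entries \cite{KSV}, so $\varphi(s^n)$ is the $n$th moment of $\cL[\Pi]$.

Now let $\mathsf w$ begin with $h$. In a surviving partition, the first edge belongs to a unique block, a cycle of $r$ edges $h$. Removing these edges leaves $r$ components, one at each vertex of the cycle. The closed walk uses each edge once. It must therefore go around the cycle in order and traverse each component completely before moving on. Conversely, any $r$ surviving closed walks can be attached to such a cycle. Hence
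\begin{equation}
\varphi(\mathsf w)=\sum_{r\ge2}\kappa_r\sum_{\mathsf w=h\mathsf w_1h\mathsf w_2\cdots h\mathsf w_r}\varphi(\mathsf w_1)\cdots\varphi(\mathsf w_r),
\label{eq:rec}
\end{equation}
where the $\mathsf w_i$ are arbitrary, possibly empty, words.

Two free variables with laws $\cL[\Pi]$ and $\cF[\sE]$ satisfy the same recursion. It is their moment--cumulant formula, organized by the part containing the first letter, since mixed free cumulants vanish \cite{NS}. Cyclic invariance, \eqref{eq:rec} and the values $\varphi(s^n)$ determine $\varphi$. The mean moments of $W[s+h]$ therefore converge to those of $\cL[\Pi]\boxplus\cF[\sE]$. The $n$th limit is at most $(Cn)^n$ in absolute value, so Carleman's condition holds. We conclude by (T1).
\end{proof}

\subsection{Removing the cutoffs}
\label{app:cut}

Let $k$ satisfy the hypothesis of Theorem~\ref{thm:main}, with $\|k\|_2^2\le C$. Write $k^{>\delta}=k\one_{|k|>\delta}$.

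\emph{Step 1: large values produce only small eigenvalues.} Fix $\delta>0$ and $M>\max(\delta,2C/\delta)$. Then $\|\theta(k^{>M})\|_\infty\le\|k^{>M}\|_1\le C/M<\delta/2$, and $s=k^{>\delta}-k^{>M}$ is sparse. Whenever $|\theta_\ell(k^{>\delta})|>\delta$, we thus have $|\theta_\ell(s)|\ge\frac12|\theta_\ell(k^{>\delta})|$. By Lemma~\ref{lem:unc}(a),
\begin{equation}
\sE_{k^{>\delta}}(|\theta|>\delta)\le16\,\delta^{-2}\|\theta(s)\|_4^4\to0 .
\label{eq:step1}
\end{equation}
Choose $\delta_N\to0$ so slowly that the left side still tends to zero at $\delta=\delta_N$, and that $f=k\one_{|k|\le\delta_N}$ satisfies $\|f\|_2^2\to\sV(\{0\})$.

\emph{Step 2: the eigenvalues of $f$.} By Step 1, $\theta(k)-\theta(f)=\beta+\beta'$ with $\|\beta\|_\infty\to0$, $\|\beta\|_2=O(1)$ and $\|\beta'\|_2\to0$. Let $\psi$ be smooth, zero near $0$, and constant near each of $\pm\infty$. Then $\Psi(\theta)=\theta^2\psi(\theta)$ satisfies $|\Psi'(\theta)|\le C_\psi\min(\theta^2,|\theta|)$. Use the first bound for the increment $\beta$, and the second with Cauchy--Schwarz for $\beta'$. This gives
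\[
\Big|\int\psi\,d\sE_k-\int\psi\,d\sE_f\Big|=O(\|\beta\|_\infty+\|\beta'\|_2)\to0 .
\]
So $\sE_f$ converges on $[-\infty,\infty]$ to a measure $\sE'$ that agrees with $\sE$ away from zero and has total mass $\sV(\{0\})$. Its atom at zero is $\sV(\{0\})-(\Sigma-\sE(\{0\}))=v$. In particular $v\ge0$.

\emph{Step 3: decomposition.} Take $M>1$ such that $\pm M$ and $\pm1/M$ are not atoms of $\sV$ or $\sE$. Put
\[
f_M=\sum_{\ell:\,|\theta_\ell(f)|>M}\gamma_\ell\theta_\ell(f)Q_\ell,\qquad h=f-f_M,\qquad s=k\one_{1/M<|k|\le M}.
\]
Since $\|\theta(f_M)\|_1\le C/M$, Lemma~\ref{lem:unc}(b) applies to $f_M$. Also $\|f\|_4^4\le C\delta_N^2$. Hence $h$ is diffuse, and Lemma~\ref{lem:free} gives
\begin{equation}
W[s+h]\Rightarrow\cL[\Pi_M]\boxplus\cF\big[\sE'|_{[-M,M]}\big].
\label{eq:trunc}
\end{equation}
For large $N$, the difference $k-s-h$ is the sum of three terms.
\begin{itemize}
\item The kernel $k^{>M}$. The expected fraction of nonzero rows of its matrix is at most $C/M^2$.
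\item The kernel $k\one_{\delta_N<|k|\le1/M}$. Its squared norm $\|\cdot\|_2^2$ tends to $\sV(0<|w|\le1/M)$.
\item The kernel $f_M$. Its matrix is one of rank at most $CP/M^2$, minus $f_M(1)\,{\rm Id}$, where $|f_M(1)|\le C/M$.
\end{itemize}
By (T1), their effect on the spectral distribution vanishes in probability when $N\to\infty$ and then $M\to\infty$. By (T2), the right side of \eqref{eq:trunc} tends to $\cL[\Pi]\boxplus\cF[\sE'|_\R]$, which is the law in \eqref{eq:main}. \qed

\section{Positive kernels}

We prove Corollary~\ref{cor:psd}. Let $M$ not be an atom of $\chi$, and let $h$ be the part of $k$ with $\theta_\ell\le M$. Its Gram matrix is $\Gamma_h=W[h]+h(1)\,{\rm Id}$. The difference $\Gamma-\Gamma_h$ is positive semidefinite, of rank at most $k(1)P/M$.

By Lemma~\ref{lem:unc}(b), $h$ is diffuse. Moreover $\sE_h\to\theta\,\chi(d\theta)|_{[0,M]}$ and $h(1)\to\chi([0,M])$. Lemma~\ref{lem:free} with $s=0$ shows that $\Gamma_h\Rightarrow\rho_M$, whose $R$-transform is
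\[
\chi([0,M])+\int_{[0,M]}\frac{\theta z}{1-\theta z}\,\chi(d\theta)=\int_{[0,M]}\frac{\chi(d\theta)}{1-\theta z}.
\]
Letting $M\to\infty$, with (T1) and (T2), proves that $\Gamma\Rightarrow\rho$.

Next, expand $\E[(W[h]^n)_{11}^2]$ as in \eqref{eq:expand}, now with two closed walks from a common root. In a surviving diagram all blocks are cycles. Each walk is an edge-disjoint union of cycles, hence a union of blocks. If the walks shared a second vertex, some cycle would contain edges of both, which is impossible. The sum therefore factorizes, and the variance of $(W[h]^n)_{11}$ tends to zero. It follows that the spectral measure of $\Gamma_h$ at the first coordinate converges to $\rho_M$ in probability.

The matrix $(\Gamma_h+\eta)^{-1}-(\Gamma+\eta)^{-1}$ is positive semidefinite, with trace at most $k(1)P/(M\eta)$. By exchangeability, its $(1,1)$ entry has mean at most $k(1)/(M\eta)$. With Schur's complement formula, we obtain in probability
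\[
\frac1{\eta+e_P}=\big[(\Gamma+\eta)^{-1}\big]_{11}\to-\cG(-\eta)=:\frac1{\eta+e},
\]
where $\cG$ is the resolvent of $\rho$. The identity $z=1/\cG+R(\cG)$ extends by continuity to $z=-\eta$, where it becomes \eqref{eq:curve}. After division by $\eta+e$, the left side of \eqref{eq:curve} is increasing in $e$ and the right side is nonincreasing. The solution is therefore unique. \qed

\section{The attention kernel}
\label{app:att}

\subsection{Values and eigenvalues}

Let $t(\lambda)\in(0,1)$ solve $t/(1-t^2)=\lambda$, so that $\alpha_*(\lambda)=-\frac12\log(1-t(\lambda)^2)$. By Laplace's method, the probability density proportional to $e^{\lambda Nt}p_N(t)$ concentrates at $t(\lambda)$, and
\begin{equation}
N^{-1}\log\E e^{\lambda Nt}\to\zeta(\lambda)=\lambda t(\lambda)-\alpha_*(\lambda).
\label{eq:zeta}
\end{equation}
In this notation the retrieval threshold of Ref.~\cite{LM} is $\alpha_1=\lambda-\zeta(\lambda)$.

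By the Funk--Hecke formula, $\theta_\ell$ is the modified Bessel function $I_{\ell+N/2-1}(\lambda N)$ times a positive factor independent of $\ell$. For $n\ge0$ and $x>0$ one has \cite{Amos}
\[
\frac{x}{n+1+\sqrt{x^2+(n+1)^2}}\le\frac{I_{n+1}(x)}{I_n(x)}\le\frac{x}{n+\sqrt{x^2+n^2}} .
\]
Together with $D_\ell=\frac{2\ell+N-2}{N-2}\binom{\ell+N-3}{\ell}$, this gives
\begin{equation}
q\Big(\frac\ell N\Big)\le\frac{\theta_{\ell+1}}{\theta_\ell}\le q\Big(\frac{\ell-1}N\Big),\qquad
\frac{\gamma_{\ell+1}}{\gamma_\ell}=\frac{(2\ell+N)(\ell+N-2)}{(2\ell+N-2)(\ell+1)} .
\label{eq:ratios}
\end{equation}
The last ratio exceeds one and decreases in $\ell$. If $\ell/N\to y'>0$, it tends to $g(y')$, and $N^{-1}\log D_\ell\to H(y')$.

Both $g$ and $q$ are decreasing, so for $r=1,2$ the equation $gq^r=1$ has a unique solution $y_r$. From $\lambda(1-q^2)=(2y+1)q$ we find
\[
y_1(1+y_1)=\lambda,\qquad (1+2y_2)^2\,y_2(1+y_2)=\lambda^2 .
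\]
The second equation says that $1+2y_2=e^{\alpha_*(2\lambda)}$. Thus $\aR=H(y_1)$ and $\aF=H(y_2)$, as in \eqref{eq:lines}. Since $q<1$, we have $y_2<y_1$. The inequality $\log(1+1/y)>2/(1+2y)$ integrates to $H(y)>\log(1+2y)$, which gives $\aL<\aF$.

By \eqref{eq:ratios}, for each fixed $\varepsilon>0$ the terms $\gamma_\ell\theta_\ell^r$ grow geometrically for $\ell\le(y_r-\varepsilon)N$ and decay geometrically for $\ell\ge(y_r+\varepsilon)N$, uniformly in large $N$. Consequently,
\begin{equation}
\text{the probability weights proportional to }\gamma_\ell\theta_\ell^r\text{ concentrate on }\ell=y_rN+o(N).
\label{eq:conc}
\end{equation}
Applied to $\sum_\ell\gamma_\ell\theta_\ell=e^{\lambda N}$, this gives $\lambda=H(y_1)+\zeta(\lambda)+\int_0^{y_1}\log q$. Hence $\alpha_1<\aR$.

We now prove the three parts of Theorem~\ref{thm:phases}.

\subsection{L\'evy phase}

We have $t_N\to\sqrt{1-e^{-2\alpha}}$. The ratio $p_N(t_N+u/N)/p_N(t_N)$ tends to $e^{-\lambda_*u}$ for each real $u$. By log-concavity it is at most $e^{-\lambda_Nu}$, where $\lambda_N=\frac{N-3}{N}\frac{t_N}{1-t_N^2}\to\lambda_*$. Dominated convergence first gives $Pp_N(t_N)/N\to\lambda_*$. It then gives, for all $w>0$ and $r>m$,
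\begin{equation}
P\,\Prob(k/b>w)\to w^{-m},\qquad
P\,\E\big[(k/b)^r\one_{k/b\le w}\big]\to\frac{m\,w^{r-m}}{r-m}.
\label{eq:tail}
\end{equation}
Since $m<2$, the kernel $(k/b)\one_{k/b\le M}$ has $\sV=w^2\Pi^{(m)}|_{(0,M]}$, with no atom at zero. By \eqref{eq:v}, every subsequential limit $\sE$ is concentrated at zero, and $v=0$. Theorem~\ref{thm:main} gives the limit $\cL[\Pi^{(m)}|_{(0,M]}]$ for this kernel. The truncation changes an expected fraction at most $M^{-m}+o(1)$ of the rows. Let $M\to\infty$ and use (T1).

\subsection{Wigner phase}

The kernel $k/b$ has $\Sigma=1$. The measure $\sV_{k/b}$ is the law of $k(t)/b$ when $t$ has density proportional to $e^{2\lambda Nt}p_N(t)$. Under this density $t\to t(2\lambda)$, and \eqref{eq:zeta} gives $N^{-1}\log(k^2/b^2)\to\aL-\alpha<0$. Hence $\sV=\delta_0$.

By \eqref{eq:conc}, $\sE_{k/b}$ is asymptotically carried by degrees with $N^{-1}\log\gamma_\ell\to\aF-\alpha>0$. For these degrees $(\theta_\ell/b)^2\le1/\gamma_\ell\to0$. Hence $\sE=\delta_0$ and $v=1$, and Theorem~\ref{thm:main} gives $\cS_1$.

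\subsection{Free phase}

Here $L/N\to y>y_2$. By \eqref{eq:ratios}, $\gamma_{L+j}\to\gamma g^j$ and $\theta_{L+j}/b\to q^j$ for each fixed $j\in\mathbb Z$. Fix $J\ge0$ and put
\[
h=b^{-1}\sum_{\ell\ge L-J}\gamma_\ell\theta_\ell Q_\ell .
\]
For $\ell\ge L$, consecutive terms $\gamma_\ell\theta_\ell^2$ have ratio at most $gq^2+o(1)<1$. Therefore $\sE_h\to\gamma\sum_{j\ge-J}g^jq^{2j}\delta_{q^j}$, which has no atom at zero. By \eqref{eq:v}, every subsequential limit $\sV$ is concentrated at zero, so $\Pi=0$ and $v=0$. Also $h(1)-c/b\to\gamma\sum_{j=-J}^0(gq)^j$. By Theorem~\ref{thm:main}, the spectrum of $W[h]+(h(1)-c/b)\,{\rm Id}$ converges to the law \eqref{eq:semi} with the sum restricted to $j\ge-J$.

This matrix differs from $(K-c\,{\rm Id})/b$ by a matrix of rank at most $P\sum_{\ell<L-J}\gamma_\ell$. By \eqref{eq:ratios}, the last sum has upper limit $O(g^{-J})$. Letting $J\to\infty$, with (T1) and (T2), proves the first claim.

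If $\alpha<\aR$, then $gq>1$, and \eqref{eq:ratios} gives $(e^{\lambda N}-c)/b=\sum_{\ell\le L}\gamma_\ell\theta_\ell/b\to\gamma\sum_{j\le0}(gq)^j$. If $\alpha>\aR$, then $gq<1$ and $c/b\to\gamma\sum_{j>0}(gq)^j$. These two shifts give the remaining claims. \qed

\section{Softmax normalization}

This Appendix proves Theorem~\ref{thm:softmax}.

\subsection{Concentrated row sums}

Let $X$ be symmetric with $X\Rightarrow\rho$. Let $\Lambda$ be a positive diagonal matrix whose entries are identically distributed and tend to one in probability. Then $\Lambda X\Rightarrow\rho$. Indeed, $\Lambda X$ is similar to $\Lambda^{1/2}X\Lambda^{1/2}$. Replacing by one the entries of $\Lambda$ outside $[1-\varepsilon,1+\varepsilon]$ changes this matrix by one of rank $o(P)$, in probability. After the replacement, each ordered eigenvalue is that of $X$ times a factor in $[1-\varepsilon,1+\varepsilon]$, by Ostrowski's theorem \cite{HJ}.

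If $\alpha>\alpha_*$, then $S_\mu/\bar S\to1$ in probability. To check this, keep only the terms with overlap at most $t(\lambda)+\varepsilon$. They carry a fraction $1-o(1)$ of the mean and are independent given $x_\mu$. By \eqref{eq:zeta}, they are uniformly $o(\bar S)$ when $\lambda\varepsilon<\alpha-\alpha_*$. Chebyshev's inequality applies to their sum, and Markov's inequality to the rest. If $\alpha\le\alpha_*$, then \eqref{eq:zeta} gives $\bar S=o(e^{\lambda N})$. Thus $Z_\mu/\bar Z\to1$ in probability at every load.

Part (b) and the last statement of (c) now follow from Theorem~\ref{thm:phases}.

For the rest of (c), apply Corollary~\ref{cor:psd} to $e^{-\lambda N}k$, using \eqref{eq:conc} with $r=1$. If $\alpha<\aR$, the relevant degrees have $e^{-\lambda N}\theta_\ell\le1/\gamma_\ell\to0$. Then $\chi=\delta_0$ and $e^{-\lambda N}K\Rightarrow\delta_1$. If $\alpha>\aR$, the relevant degrees have $\sum\gamma_\ell\to0$, so those with bounded eigenvalue carry vanishing weight. Then $\chi=\delta_\infty$ and $e^{-\lambda N}K\Rightarrow\delta_0$.

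For (d), put $\Delta={\rm diag}(S_\mu-\bar S)$ and $u=e^{\lambda N}/\bar Z$. Then
\[
\bar ZA-e^{\lambda N}{\rm Id}={\rm diag}(\bar Z/Z_\mu)\,(W-u\Delta).
\]
We have $\E\Delta_{\mu\mu}^2\le b^2$, and $u\to0$ because $\alpha>\alpha_1$. By (T1), the term $u\Delta/b$ does not affect the limit.

\subsection{Condensed phase}

Let $\alpha<\alpha_*$, so that $m<1$. Keep only the entries of $W$ larger than $\varepsilon b$. Let $S^\varepsilon_\mu$ be the resulting row sums and $A^\varepsilon$ the row-normalized matrix, with empty rows left zero. The symmetric forms of $A^\circ$ and $A^\varepsilon$ have entries $(A^\circ_{\mu\nu}A^\circ_{\nu\mu})^{1/2}$ and $(A^\varepsilon_{\mu\nu}A^\varepsilon_{\nu\mu})^{1/2}$. For numbers in $[0,1]$ we have $(\sqrt{xy}-\sqrt{x'y'})^2\le|x-x'|+|y-y'|$. The squared Frobenius distance between the two symmetric forms is therefore at most
\[
2\sum_{\mu,\nu}|A^\circ_{\mu\nu}-A^\varepsilon_{\mu\nu}|\le4\sum_\mu(1-S^\varepsilon_\mu/S_\mu).
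\]
Splitting according to whether $S_\mu\le\delta b$, and using \eqref{eq:tail} with $r=1$,
\[
\limsup_N\E(1-S_\mu^\varepsilon/S_\mu)\le e^{-\delta^{-m}}+\frac{m\,\varepsilon^{1-m}}{(1-m)\delta}\qquad\text{for every }\delta>0.
\]
By (T1), the truncation error vanishes as $\varepsilon\to0$. The same estimate holds for independent Pareto conductances. It remains to compare the two models at fixed $\varepsilon$.

Let $B=\{k>\varepsilon b\}$, and explore the truncated graph from vertex $1$ to a fixed depth. At each step, the undiscovered patterns are independent and uniform outside the neighborhoods $\{x:x\cdot x_\mu\in B\}$ of the vertices already explored. Two such neighborhoods intersect in $\omega$-measure $(\one_B*\one_B)(x_\mu\cdot x_\nu)$. The expected sum of these intersections, over distinct vertices within the given depth, is bounded by a finite sum of diagram values. Each of these diagrams has edges $\one_B$ and exactly one cycle, of length at least three, so the sum tends to zero by (D1). The same bound applies to the probability of meeting a cycle.

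By \eqref{eq:tail}, the rescaled edge weights revealed at successive steps therefore converge to independent Poisson processes of intensity $\Pi^{(m)}|_{(\varepsilon,\infty)}$. This weighted tree is also the local limit for independent conductances. The return probabilities $((A^\varepsilon)^n)_{11}$ are bounded continuous functions of the weighted neighborhood. Hence the mean spectral distributions of the two models, which are supported in $[-1,1]$, have the same limit.

Finally, resampling one pattern changes the symmetric form of $A^\varepsilon$ only in the rows and columns of that vertex and of its old and new neighbors. Their number has a bounded second moment. The Efron--Stein inequality and (T1) give convergence in probability, which proves (a). \qed

\end{document}
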